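# One duality identity for the kernel average and a short proof of the Bauschke–Wang extension theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Wang proved that every monotone operator with nonempty graph on a reflexive real Banach space has an explicit, primal-dual symmetric, maximal monotone extension. It is represented by an autoconjugate kernel average of the Fitzpatrick function and its conjugate. We give a short proof of this theorem. We add an arbitrary continuous convex test function to the average and compute the Fenchel dual of the sum. One choice of test function then gives autoconjugacy, and another gives maximality. The proof appeals once to Fenchel duality and uses no result from monotone operator theory. Under the constraint qualifications of Bauschke and Wang, the same identity gives their formula for the conjugate of a general kernel average.

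**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 52A41, 49N15.

**Keywords:** Autoconjugate, Fenchel duality, Fitzpatrick function, kernel average, maximal monotone operator, proximal average.

## 1 Introduction

Let $E$ be a real normed space with dual $E^*$, and let $\Gamma(E)$ be the set of proper lower semicontinuous convex functions on $E$. For $h\colon E\to[-\infty,+\infty]$, we set $h^*(x^*):=\sup_x\big(\langle x^*,x\rangle-h(x)\big)$ and $h^\vee(x):=h(-x)$. The symbols $\operatorname{dom}$, $\partial$, $\operatorname{ri}$ and $\iota_S$ denote the domain, the subdifferential, the relative interior and the indicator function of $S$. We agree that $(+\infty)+(-\infty)=+\infty$, and "min" denotes an attained, possibly infinite, infimum. The weights $\lambda_1,\lambda_2>0$ always satisfy $\lambda_1+\lambda_2=1$.

**Definition 1.1 (kernel average [2])** *The average of $f_1,f_2\colon E\to\,]-\infty,+\infty]$ with kernel $g\colon E\to\,]-\infty,+\infty]$ is*

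$$P(\lambda_1,f_1,\lambda_2,f_2,g)(x):=\inf_{\lambda_1y_1+\lambda_2y_2=x}\big\{\lambda_1f_1(y_1)+\lambda_2f_2(y_2)+\lambda_1\lambda_2\,g(y_1-y_2)\big\}.$$

Bauschke and Wang computed the conjugate of this average [2, Theorems 2.2 and 5.1]. From it they obtained their extension and representation theorem [2, Theorem 5.7], which solves Fitzpatrick's Problem 5.5 in [4] for reflexive spaces. Earlier autoconjugate representations were nonconstructive (Penot [6], Svaiter [12]) or needed a constraint qualification (Penot and Zălinescu [7]).

The proofs of the extension theorem that we know have two independent stages. The first conjugates the average. It combines formulas for the conjugates of a linear image, of a sum, and of $(y_1,y_2)\mapsto g(y_1-y_2)$, and then eliminates variables from an infimal convolution. The second shows, by another duality argument, that an autoconjugate function represents a maximal monotone operator. This stage is quoted from the literature in [2]. Ghoussoub [5, Sections 2 and 3] writes out both stages for the quadratic kernel, and the shortest treatment of the second that we know is by Simons [10, Theorems 4.3 and 4.4].

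Our purpose is to replace both stages by one identity. For the average $R$ in the extension theorem, it reads

$$\inf\,(R+k)=-\min_w\big(R(w)+k^\sharp(-w)\big)\quad\text{for every continuous convex real-valued }k,$$

where $\sharp$ is conjugation followed by transposition. The identity needs less computation than the first stage alone, because both functions to be conjugated are separable sums. Autoconjugacy and maximality follow by substituting two functions $k$.

Section 2 proves the identity for general kernel averages, under a constraint qualification, and recovers the conjugation formula. Section 3 deduces the extension theorem in full: for every reflexive real Banach space, every monotone operator with nonempty graph, and every exponent $p>1$.

## 2 Main Results

Our only tool is the following classical theorem.

**Fact 2.1 (Fenchel duality)** *Let $U,V$ be proper convex functions on a real normed space $Y$. Suppose that $V$ is finite and continuous at a point of $\operatorname{dom}U$, or that $\dim Y<\infty$ and $\operatorname{ri}\operatorname{dom}U\cap\operatorname{ri}\operatorname{dom}V\ne\varnothing$. Then*

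$$\inf\,(U+V)=-\min_{y^*\in Y^*}\big(U^*(y^*)+V^*(-y^*)\big).$$

*Proof.* See [8, Theorem 1] and [9, Theorem 31.1]. Section 3 needs only the case where $V$ is finite and continuous everywhere, and we recall its standard proof.

Put $m:=\inf(U+V)<+\infty$. The Fenchel–Young inequality gives $U^*(y^*)+V^*(-y^*)\ge-m$ for all $y^*$, which settles the case $m=-\infty$. If $m$ is finite, a closed hyperplane separates the epigraph of $U$ from the open convex set $\{(y,t):t<m-V(y)\}$. It is not vertical, since the latter set projects onto $Y$. Hence $U\ge\langle y^*,\cdot\rangle-\alpha\ge m-V$ for some $y^*\in Y^*$ and $\alpha\in\mathbb R$. This says that $U^*(y^*)\le\alpha$ and $V^*(-y^*)\le-\alpha-m$. ■

**Theorem 2.2 (duality identity)** *Let $f_1,f_2,g$ be proper convex functions on $E$, and put $P:=P(\lambda_1,f_1,\lambda_2,f_2,g)$. Suppose that one of the following holds.*

(a) *$g$ is finite and continuous at a point of $\operatorname{dom}f_1-\operatorname{dom}f_2$.*

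(b) *$\dim E<\infty$ and $(\operatorname{ri}\operatorname{dom}f_1-\operatorname{ri}\operatorname{dom}f_2)\cap\operatorname{ri}\operatorname{dom}g\neq\varnothing$.*

*Then, for every continuous convex $k\colon E\to\mathbb R$,*

$$\inf\,(P+k)=-\min_{z_1,z_2\in E^*}\big\{\lambda_1f_1^*(z_1)+\lambda_2f_2^*(z_2)+\lambda_1\lambda_2\,g^*(z_2-z_1)+k^*(-\lambda_1z_1-\lambda_2z_2)\big\}.\tag{1}$$

*Proof.* The mean $x:=\lambda_1y_1+\lambda_2y_2$ and the difference $d:=y_1-y_2$ are a second system of linear coordinates for $(y_1,y_2)\in E\times E$. Identify the dual of $E\times E$ with $E^*\times E^*$ through the pairing

$$\lambda_1\langle z_1,y_1\rangle+\lambda_2\langle z_2,y_2\rangle=\langle\lambda_1z_1+\lambda_2z_2,x\rangle+\lambda_1\lambda_2\langle z_1-z_2,d\rangle.\tag{2}$$

Set

$$U:=\lambda_1f_1(y_1)+\lambda_2f_2(y_2),\qquad V:=k(x)+\lambda_1\lambda_2\,g(d),$$

so that $\inf(U+V)=\inf(P+k)$. Each function is a separable sum in its own coordinates. Using the left side of (2) for $U$ and the right side for $V$, we read off

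$$U^*(z_1,z_2)=\lambda_1f_1^*(z_1)+\lambda_2f_2^*(z_2),\qquad V^*(z_1,z_2)=k^*(\lambda_1z_1+\lambda_2z_2)+\lambda_1\lambda_2\,g^*(z_1-z_2).$$

In these coordinates $\operatorname{dom}U=\operatorname{dom}f_1\times\operatorname{dom}f_2$ and $\operatorname{dom}V=E\times\operatorname{dom}g$, respectively. Thus (a) and (b) give the two alternative hypotheses of Fact 2.1, whose conclusion is (1). ■

**Corollary 2.3 (Fenchel conjugate; see [2, Theorems 2.2 and 5.1])** *Under the hypotheses of Theorem 2.2,*

$$P^*=P(\lambda_1,f_1^*,\lambda_2,f_2^*,g^{*\vee}),$$

*and the infimum defining the right side is attained at every point.*

*Proof.* Given $x^*\in E^*$, take $k=-\langle x^*,\cdot\rangle$ in (1). The left side is $-P^*(x^*)$, and the last term on the right is the indicator of the constraint $\lambda_1z_1+\lambda_2z_2=x^*$. ■

**Remark 2.4** For $\dim E<\infty$ and $f_1,f_2,g\in\Gamma(E)$, [2, Theorem 2.2] also contains a formula without constraint qualification: $P^*(x^*)=(\operatorname{cl}\varphi)(\lambda_1x^*,\lambda_2x^*)$. We do not need it below, but it is quickly checked. The two arguments of $g^*$ in the definition of $\varphi$ in [2] are equal. Calling them $s$, we have

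$$\varphi(u,v)=\inf\big\{\lambda_1f_1^*(z_1)+\lambda_2f_2^*(z_2)+\lambda_1\lambda_2g^*(s):\ u=\lambda_1z_1+\lambda_1\lambda_2s,\ \ v=\lambda_2z_2-\lambda_1\lambda_2s\big\}.$$

This function is convex. Three independent suprema, over $z_1$, $z_2$ and $s$, give

$$\varphi^*(y_1,y_2)=\lambda_1f_1(y_1)+\lambda_2f_2(y_2)+\lambda_1\lambda_2g(y_1-y_2)$$

for the usual pairing. Therefore $P^*(x^*)=\varphi^{**}(\lambda_1x^*,\lambda_2x^*)$, and $\varphi^{**}=\operatorname{cl}\varphi$ by [9, Theorem 12.2]. Here the closure is that of [9, Section 7]; it is the lower semicontinuous hull whenever $P\not\equiv+\infty$.

## 3 Application to Monotone Operators

Throughout this section,

> $X$ is a reflexive real Banach space, $A\colon X\rightrightarrows X^*$ is monotone with $\operatorname{gra}A\ne\varnothing$, and $p,q>1$ satisfy $\frac1p+\frac1q=1$.

Following Simons [10], we equip $Z:=X\times X^*$ with the symmetric pairing and quadratic form

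$$[(x,x^*),(y,y^*)]:=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad c(z):=\tfrac12[z,z].$$

A subset of $Z$ is monotone if $c(z-w)=c(z)+c(w)-[z,w]\ge0$ for all of its points $z,w$.

By reflexivity, $[\cdot,\cdot]$ identifies $Z^*$ with $Z$. Conjugation then becomes

$$f^\sharp(w):=\sup_{z\in Z}\big([z,w]-f(z)\big).$$

In the notation of [2], $f^\sharp=f^{*\intercal}$, where $\intercal$ swaps the two arguments of a function. The operation $\sharp$ reverses inequalities and satisfies $f^{\sharp\sharp}\le f$, so $f^{\sharp\sharp\sharp}=f^\sharp$. One calls $f$ *autoconjugate* if $f^\sharp=f$.

For $f\in\Gamma(Z)$, Fitzpatrick's operator $G(f)$ is defined by $x^*\in G(f)x\Leftrightarrow(x^*,x)\in\partial f(x,x^*)$. Equivalently,

$$\operatorname{gra}G(f)=\{z\in Z: f(z)+f^\sharp(z)=2c(z)\}.\tag{3}$$

The kernel is $g_p(x,x^*):=\frac1p\|x\|^p+\frac1q\|x^*\|_*^q$. It is convex, continuous, even, and positive away from $0$. Since $\frac1p\|\cdot\|^p$ and $\frac1q\|\cdot\|_*^q$ are mutually conjugate,

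$$g_p^\sharp=g_p\quad\text{and}\quad g_p+c\ge0.\tag{4}$$

**Definition 3.1 ([4], [2])** *The Fitzpatrick function of $A$ is $F_A:=(c+\iota_{\operatorname{gra}A})^\sharp$, and*

$$R_{A,p}(z):=\inf_{\frac12a+\frac12b=z}\big\{\tfrac12F_A(a)+\tfrac12F_A^\sharp(b)+\tfrac14g_p(a-b)\big\}.\tag{5}$$

The function $R_{A^{-1},q}$ on $X^*\times X$ is defined in the same way, with $(X^*,A^{-1},q)$ in place of $(X,A,p)$.

**Theorem 3.2 (extension and representation; see [2, Theorem 5.7])** *Write $R:=R_{A,p}$. Then:*

(i) *$R$ is autoconjugate, and the infimum in (5) is attained.*

(ii) *$R\in\Gamma(Z)$ and $F_A\le R\le F_A^{*\intercal}$.*

(iii) *$G(R)$ is maximal monotone and extends $A$.*

(iv) *$R_{A^{-1},q}=R^\intercal=R^*$ and $G(R)^{-1}=G(R^\intercal)=G(R^*)=G(R_{A^{-1},q})$.*

*In particular, a maximal monotone $A$ satisfies $A=G(R)$ and $A^{-1}=G(R^\intercal)=G(R^*)$.*

*Proof.* Put $H:=c+\iota_{\operatorname{gra}A}$ and $F:=F_A=H^\sharp$. Monotonicity of $A$ says precisely that $F\le H$. Conjugating this and using $H^{\sharp\sharp}\le H$, we get

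$$F\le F^\sharp\le H.\tag{6}$$

As $\operatorname{gra}A\neq\varnothing$, both $F$ and $F^\sharp$ are proper and convex. Moreover, $F^{\sharp\sharp}=F$.

Apply Theorem 2.2(a) on $Z$ with $f_1=F$, $f_2=F^\sharp$, $g=g_p$ and equal weights. The first three terms on the right of (1) are

$$\tfrac12F^\sharp(z_1)+\tfrac12F(z_2)+\tfrac14g_p(z_2-z_1),$$

which is the expression in (5) at $(a,b)=(z_2,z_1)$. Grouping the pairs by their midpoint $w$ gives

$$\inf\,(R+k)=-\min_{w\in Z}\big(R(w)+k^\sharp(-w)\big)\quad\text{for every continuous convex }k\colon Z\to\mathbb R.\tag{7}$$

(i): For $k=-[\cdot,z]$, identity (7) reads $R^\sharp(z)=R(z)$. This is the present case of Corollary 2.3, which also gives attainment. Thus $R$ is convex, lower semicontinuous and never $-\infty$, and the Fenchel–Young inequality becomes

$$R(z)+R(w)\ge[z,w]\quad\text{for all }z,w\in Z.\tag{8}$$

In particular, $R\ge c$.

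(ii): The choice $a=b$ in (5), together with (6), gives $R\le F^\sharp\le H$. Hence $R$ is proper, and $R=R^\sharp\ge H^\sharp=F$.

(iii): By (3) and (i), the graph of $G(R)$ is $M:=\{z:R(z)=c(z)\}$. It is monotone by (8), and it contains $\operatorname{gra}A$ because $c\le R\le H$. Let $z\in Z$ be such that $M\cup\{z\}$ is monotone, and take

$$k(w):=g_p(w-z)-[w,z]+c(z)=(g_p+c)(w-z)-c(w).$$

The first expression shows that $k$ is convex and continuous. Writing the variable of the supremum as $z+u$ and using (4), we find

$$k^\sharp(-w)=\sup_{u\in Z}\big([u,z-w]-g_p(u)\big)-[w,z]+c(z)=k(w).$$

So (7) states that $\inf(R+k)=-\min(R+k)$. The minimum is therefore $0$, and some $w\in Z$ satisfies

$$(R-c)(w)+(g_p+c)(w-z)=0.$$

Both summands are nonnegative, so both vanish. Thus $w\in M$, and then $g_p(w-z)=-c(w-z)\le0$ by the choice of $z$. Hence $z=w\in M$, and $M$ is maximal.

(iv): The swap $(x,x^*)\mapsto(x^*,x)$ preserves the pairing, maps $\operatorname{gra}A$ onto $\operatorname{gra}A^{-1}$, and carries $g_p$ to the kernel $g_q$ on $X^*\times X$. Formula (5) is built from these data alone, so $R_{A^{-1},q}=R^\intercal$. This equals $R^*$ by (i). By (3), the swap also maps $\operatorname{gra}G(R)$ onto $\operatorname{gra}G(R^\intercal)$.

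The final assertion follows from (iii) and (iv). ■

**Remark 3.3 (attribution)** Theorem 3.2, the function $R_{A,p}$, and the splitting $U+V$ in the case $k=0$ are due to Bauschke and Wang [2]. Equation (2) is the polarization of the variance identity used in [2, Example 1.4]. The inequalities (6) go back to Fitzpatrick [4].

The test function in (iii), and the device of writing zero as a sum of two nonnegative terms, come from the maximality proofs of Burachik and Svaiter [3], Simons and Zălinescu [11], and Simons [10]. Showing that a minimum vanishes because the problem is its own dual is Ghoussoub's selfdual principle [5, Proposition 2.1].

Our contribution is to keep an arbitrary $k$ inside $V$ and to use the two coordinate systems in (2). This removes the three conjugation formulas and the infimal convolution from the first stage, and turns the second stage into a substitution in (7).

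**Remark 3.4** Reflexivity enters through the identification of $Z^*$ with $Z$. It cannot simply be dropped: in some nonreflexive spaces, $R_{A,2}$ fails to be autoconjugate even for maximal monotone $A$ [1, Example 4.12].
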